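# Regularity without approximate convexity in $\ell_\infty$ and other spaces containing $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract** Every Banach space containing an isomorphic copy of $\ell_1$ is shown to carry a Lipschitz function which is Clarke regular at every point and approximately convex at none. Hence a Banach lattice is Asplund exactly when all its regular locally Lipschitz functions are generically approximately convex. If the space has $\ell_\infty$ as a quotient, the function can be chosen nowhere directionally approximately convex. In the opposite direction, on every quotient of a space $\ell_\infty(\Gamma)$, locally Lipschitz directionally approximately convex functions are generically approximately convex. Thus in $\ell_\infty$, $L_\infty[0,1]$ and $\ell_\infty/c_0$ the genericity theorem of Daniilidis and Georgiev remains true for directionally approximately convex functions, while for regular functions its conclusion can fail at every point.

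## 1 Introduction

A locally Lipschitz function $f$ on a real Banach space $X$ is called *regular* ([2, Definition 2.3.4]) if, for all $x,v\in X$, the one-sided derivative $f'(x;v)$ exists and equals the Clarke derivative

$$f^o(x;v)=\limsup_{y\to x,\ t\searrow0}\frac{f(y+tv)-f(y)}{t}.$$

Daniilidis and Georgiev [4] compared regularity with two relaxations of convexity. The first is due to Ngai, Luc and Théra [10]. The second was introduced in [4], and we state it pointwise.

**Definition 1** *The function $f$ is approximately convex at $x_0$ if to each $\varepsilon>0$ corresponds $\delta>0$ such that*

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\varepsilon\lambda(1-\lambda)\|x-y\|\tag{1}$$

*whenever $\lambda\in(0,1)$ and $x,y$ lie in the open ball $B(x_0,\delta)$. It is directionally approximately convex at $x_0$ if to each $\varepsilon>0$ and each unit vector $e$ corresponds $\delta>0$ such that the same holds for the pairs with $(x-y)/\|x-y\|\in B(e,\delta)$.*

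When no point is specified, the property is required everywhere. It holds *generically* if it holds on a dense $G_\delta$ set.

For locally Lipschitz functions, approximate convexity at a point is equivalent to submonotonicity of the Clarke subdifferential $\partial f$ there, and directional approximate convexity is equivalent to maximal cyclic submonotonicity of $\partial f$ ([4, Theorems 2 and 13]). Moreover ([4, Remark 6]),

$$\text{approximately convex}\ \Longrightarrow\ \text{directionally approximately convex}\ \Longrightarrow\ \text{regular}.$$

Spingarn [12] found a regular function on $\mathbb R^2$ which fails to be approximately convex at some point. On the other hand, by [4, Proposition 5], regular functions on an Asplund space are generically approximately convex. We ask how far the Asplund hypothesis can be relaxed. The usual witnesses of its failure are of no help, because they are convex.

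In some spaces there are smooth counterexamples, such as $x\mapsto\sum_n n^{-1}\sin(nx_n)$ on $\ell_1$. One may also take the negative of a continuous convex function which is everywhere Gâteaux and nowhere Fréchet differentiable. Such convex functions on separable spaces are studied in [6]. Cobollo and Hájek [3] construct Gâteaux smooth octahedral norms on Gâteaux smooth spaces with a complemented copy of $\ell_1$. These are the closest earlier results known to us. The counterexamples obtained from smoothness are directionally approximately convex, and we shall see that $\ell_\infty$ admits no counterexample of that kind.

In Section 2 we construct a regular, nowhere approximately convex Lipschitz function on *every* space containing $\ell_1$, without separability, smoothness or complementation assumptions (Theorem 2). Consequently, among Banach lattices the Asplund hypothesis cannot be weakened at all (Corollary 5). Non-Asplund spaces that do not contain $\ell_1$ are not treated here.

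In Section 3 we show that the hypothesis *can* be weakened for directionally approximately convex functions: they are generically approximately convex on every quotient of $\ell_\infty(\Gamma)$ (Theorem 10). The two arguments together give a regular function on $\ell_\infty$ which is nowhere directionally approximately convex (Theorem 11), although its restrictions to closed separable subspaces have this property generically (Remark 12).

Two classical ideas are borrowed. Weak\* null sequences are produced from a copy of $\ell_1$ by means of Rademacher functions, as in proofs of the Josefson–Nissenzweig theorem ([7, Chapter XII]); we apply this to a whole family of Riesz products at once. Section 3 uses a disjointification in the spirit of the lemmas of Phillips and Rosenthal ([7, Chapter VII]).

## 2 Regular functions in spaces containing $\ell_1$

For $c,v\in X$ and $s,t>0$ put

$$\Delta f(c,v,s,t)=\frac{f(c+sv)-f(c)}{s}+\frac{f(c-tv)-f(c)}{t}.$$

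With $x=c+sv$, $y=c-tv$ and $\lambda=t/(s+t)$, inequality (1) reads $\Delta f(c,v,s,t)\ge-\varepsilon\|v\|$. Let $E_\varepsilon(f)$ be the set of points $x$ for which there are $c_k\to x$, positive $s_k,t_k\to0$ and $\|v_k\|\le1$ with

$$\Delta f(c_k,v_k,s_k,t_k)<-\varepsilon\quad\text{for all }k.\tag{2}$$

This set is closed, and $f$ fails to be approximately convex precisely on $\bigcup_{m\ge1}E_{1/m}(f)$.

**Theorem 2** *Let the Banach space $X$ contain an isomorphic copy of $\ell_1$. There exist a regular Lipschitz function $f:X\to\mathbb R$ and $\varepsilon>0$ such that every nonempty open set contains a segment $[y-h,y+h]$ with*

$$f(y+h)+f(y-h)-2f(y)<-\varepsilon\|h\|.\tag{3}$$

*In particular $E_\varepsilon(f)=X$, so $f$ is nowhere approximately convex and $\partial f$ is nowhere submonotone.*

The function will be the maximum of a compact family of linear functionals, each perturbed by small wells. A well changes one parameter of a product measure. This change is large in norm, which destroys approximate convexity. It is small in the weak\* sense and stays within the family, which preserves regularity.

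**A family of product measures.** Let $S=\{-1,1\}^{\mathbb N}$, and let $r_n\in\ell_\infty(S)$ be the coordinate functions. For $g\in\ell_\infty(S)$ and $\mu\in\ell_\infty(S)^*$, write $g\mu$ for the functional $h\mapsto\mu(gh)$, and put $a_n(\mu)=\mu(r_n)$. Let $K$ consist of the positive functionals $\mu$ such that $\mu(1)=1$, $|a_n(\mu)|\le\frac12$ for all $n$, and

$$\mu\Big(\prod_{n\in F}r_n\Big)=\prod_{n\in F}a_n(\mu)\quad\text{for all finite }F\subset\mathbb N.$$

The last condition says that the $r_n$ are independent under $\mu$. With the weak\* topology, $K$ is compact. It is nonempty, since it contains every norm-preserving extension of the fair coin measure on $C(S)$. For $\mu\in K$ and $|b|\le\frac12$ define

$$d_n(\mu)=\frac{r_n}{1+a_n(\mu)r_n},\qquad D_n\mu=d_n(\mu)\mu,\qquad R_n^b\mu=\mu+(b-a_n(\mu))D_n\mu .$$

We have $\|d_n(\mu)\|\le2$ and $\|d_n(\mu)-d_n(\nu)\|\le4|a_n(\mu)-a_n(\nu)|$. Hence $\mu\mapsto D_n\mu$ and $(b,\mu)\mapsto R_n^b\mu$ are weak\* continuous.

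**Lemma 3** *Let $\mu\in K$ and $|b|\le\frac12$.*

*(i) $R_n^b\mu\in K$, $a_n(R_n^b\mu)=b$, and $a_m(R_n^b\mu)=a_m(\mu)$ for $m\ne n$.*

*(ii) $D_nR_n^b\mu=D_n\mu$ and $(D_n\mu)(r_n)=1$.*

*(iii) $D_n\mu\to0$ in the weak\* topology as $n\to\infty$.*

**Proof.** Write $a=a_n(\mu)$. The sets $\{r_n=\pm1\}$ have measure $(1\pm a)/2$, so $\mu(d_n(\mu))=0$ and $\mu(d_n(\mu)r_n)=1$. Also

$$R_n^b\mu=\frac{1+br_n}{1+ar_n}\,\mu .$$

This density is positive and depends only on $r_n$, so it preserves independence. Assertions (i) and (ii) follow. By independence, the functions $d_n(\mu)$ are orthogonal for the semi-inner product $(g,h)\mapsto\mu(gh)$. Bessel's inequality gives $\sum_n|(D_n\mu)(g)|^2\le4\mu(g^2)$, whence (iii). $\square$

**The construction.** Let $(e_n)\subset X$ be equivalent to the unit vector basis of $\ell_1$. By the Hahn–Banach theorem, applied coordinatewise, there is a bounded operator $J:X\to\ell_\infty(S)$ with $Je_n=r_n$. Theorem 2 is invariant under equivalent renorming. Taking as unit ball the closed convex hull of $B(0,1/\|J\|)\cup\{\pm e_n:n\ge1\}$, we may assume that $\|J\|\le1$ and $\|e_n\|=1$.

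Fix a $C^2$ function $\theta:\mathbb R\to[0,1]$ with $\theta=1$ on $(-\infty,0]$, $\theta=0$ on $[5,\infty)$ and $-\frac14\le\theta'\le0$. *All constants implicit in the notation $O(\cdot)$ depend only on $\theta$.* Let $\rho\in(0,\frac1{10}]$, to be chosen at the end, and put $\rho_j=\rho^{8^j}$ for $j\ge0$. Then

$$\rho_{j+1}=\rho_j^8,\qquad 4^j\rho_j\le1 .$$

Choose pairwise disjoint infinite sets $I_j\subset\{j,j+1,\dots\}$, $j\ge1$.

For $j\ge1$ let $Z_j$ be a maximal subset of $X$ whose points are at mutual distance at least $15\rho_j$. Its points are the *centers of level $j$*, and centers of different levels are regarded as distinct. The *cell* of $z\in Z_j$ is $B_z=B(z,7\rho_j)$. Cells of level $j$ are at distance at least $\rho_j$ from each other. Hence a cell meets at most one cell of each earlier level.

We define by induction continuous maps $u_j:K\times X\to\mathbb R$ and $g_j:K\times X\to(\ell_\infty(S),\|\cdot\|)$, starting from $u_0(\mu,y)=\mu(Jy)$ and $g_0=1$. Each center $z$ will receive an element $h_z\in\ell_\infty(S)$ and a continuous function $\alpha_z:K\to[0,1]$, and we write

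$$q_z(\mu,y)=\mu\big(h_zJ(y-z)\big).$$

Suppose that the levels below $j$ have been treated. For each $z\in Z_j$ make the following choices.

(a) Let $\mu_z$ maximize $u_{j-1}(\cdot,z)$ on $K$.

(b) Consider the finitely many continuous functions $\nu\mapsto\nu(Jz)$, $\alpha_{z'}$ and $q_{z'}(\cdot,z)$, where $z'$ runs over the centers of earlier levels whose cells meet $B_z$. Let $O_z\subset K$ be the open set on which each of them differs by less than $\rho_j$ from its value at $\mu_z$.

(c) By Lemma 3(iii), choose $n=n_z\in I_j$ such that $R_n^b\mu_z\in O_z$ for all $|b|\le\frac12$. Put

$$V_z=\big\{\nu\in K:\ |a_n(\nu)-a_n(\mu_z)|<\rho_j,\ \ R_n^b\nu\in O_z\text{ for all }|b|\le\tfrac12\big\}.$$

By compactness of $[-\frac12,\frac12]$, this is an open neighborhood of $\mu_z$. Taking $b=a_n(\nu)$ shows that $V_z\subset O_z$.

(d) Choose $\alpha_z$ with $\alpha_z(\mu_z)=1$ and $\alpha_z=0$ off $V_z$, and set $\kappa_z=\max\{2\alpha_z-1,0\}$. Choose $\sigma_z\in\{-1,1\}$ with $\sigma_za_n(\mu_z)\le0$, and set

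$$h_z=\sigma_z\,d_n(\mu_z)\,g_{j-1}(\mu_z,z).$$

Now define the following functions of $(\mu,y)\in K\times X$:

$$\gamma_z=\theta\big(\|y-z\|/\rho_j-1\big),\qquad m_z=\kappa_z\,\theta(q_z/\rho_j^2)+11(1-\kappa_z),\qquad \varphi_z=-\rho_j^2\gamma_zm_z,$$

$$\tau_z=-\gamma_z\kappa_z\,\theta'(q_z/\rho_j^2),\qquad \beta_z=-\rho_j\,\theta'\big(\|y-z\|/\rho_j-1\big)\,m_z .$$

The functions $\varphi_z,\tau_z,\beta_z$ are continuous and vanish when $\|y-z\|\ge6\rho_j$. They satisfy $-11\rho_j^2\le\varphi_z\le0$, $0\le\tau_z\le\frac14$ and $0\le\beta_z\le3\rho_j$. We complete the induction by setting

$$u_j=u_{j-1}+\sum_{z\in Z_j}\varphi_z,\qquad g_j=g_{j-1}+\sum_{z\in Z_j}\tau_zh_z .$$

Inductively, $\|g_j\|\le2^j$ and $\|h_z\|\le2^j$ for $z\in Z_j$. The sequence $(u_j)$ decreases to a continuous function $u$, with $u_j-u=O(\rho_{j+1}^2)$. The required function is

$$f(y)=\max_{\mu\in K}u(\mu,y).$$

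**Estimates.** Let $N(y;v)$ be the one-sided derivative of the norm at $y$ in the direction $v$, and let $Z_{\le j}$ be the set of centers of level at most $j$. By the chain rule, the one-sided derivative of $u_j(\mu,\cdot)$ is

$$u_j'(\mu,y;v)=\mu\big(g_j(\mu,y)Jv\big)+\sum_{z\in Z_{\le j}}\beta_z(\mu,y)N(y-z;v).\tag{4}$$

Let $\delta_{j,y}(\mu,\nu)$ be the largest of the numbers

$$|(\mu-\nu)(Jy)|,\qquad|\alpha_z(\mu)-\alpha_z(\nu)|,\qquad|q_z(\mu,y)-q_z(\nu,y)|,$$

where $z\in Z_{\le j}$ and $y\in B_z$. This is a pseudometric on $K$, nondecreasing in $j$. We call $\mu$ and $\nu$ *$j$-close at $y$* if $\delta_{j,y}(\mu,\nu)\le2^{j+5}\rho_{j+1}$. These thresholds decrease with $j$ and are smaller than $\frac12$. If $\mu,\nu$ are $j$-close at $y$, then

$$|u_j(\mu,y)-u_j(\nu,y)|+\|g_j(\mu,y)-g_j(\nu,y)\|+\sum_{z\in Z_{\le j}}|\beta_z(\mu,y)-\beta_z(\nu,y)|=O(\rho_j^5).\tag{5}$$

Indeed, level $i\le j$ contributes $O(2^i\rho_i^{-2})\delta_{j,y}(\mu,\nu)$, so the total is $O(4^j\rho_j^6)$.

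For $z\in Z_l$, choice (b) and the bound $\|h_{z'}\|\le2^{l-1}$ at earlier levels give

$$\delta_{l-1,y}(\nu,\nu')\le2\rho_l+2^l\cdot7\rho_l\le2^{l+3}\rho_l\qquad(\nu,\nu'\in O_z,\ y\in B_z).\tag{6}$$

We also have, with $n=n_z$,

$$\|h_z-\sigma_zd_n(\nu)g_{l-1}(\nu,y)\|=O(\rho_{l-1}^5)\qquad(\nu\in V_z,\ y\in B_z).\tag{7}$$

To see this, note first that $g_{l-1}(\mu_z,\cdot)$ is Lipschitz with constant $O(4^{l-1}\rho_{l-1}^{-2})$, while $\|y-z\|<7\rho_{l-1}^8$. Next, $\nu$ and $\mu_z$ are $(l-1)$-close at $y$ by (6), so (5) applies. Finally, $\|d_n(\nu)-d_n(\mu_z)\|\le4\rho_l$ and $\|g_{l-1}\|\le2^{l-1}$.

The next lemma says that the effect on the derivative of all levels beyond $j$ can be reproduced by replacing $\mu$ with another element of $K$, which the first $j$ levels hardly distinguish from $\mu$.

**Lemma 4** *Let $\mu\in K$, $y\in X$ and $k\ge0$. Put $\chi_{k,k}=\mu$ and, for $l=k,\dots,1$,*

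$$\chi_{l-1,k}=\chi_{l,k}+\sigma_z\tau_z(\mu,y)D_{n_z}\chi_{l,k}\quad\text{if }y\in B_z,\ z\in Z_l,$$

*and $\chi_{l-1,k}=\chi_{l,k}$ if $y$ lies in no cell of level $l$. Then the functionals $\chi_{j,k}=\chi_{j,k}(\mu,y)$, $0\le j\le k$, have the following properties.*

*(i) They belong to $K$, and $a_n(\chi_{l-1,k})=a_n(\chi_{l,k})$ for $n\notin I_l$. If $y\in B_z$ with $z\in Z_l$, then $D_{n_z}\chi_{l-1,k}=D_{n_z}\chi_{l,k}$.*

*(ii) $\chi_{j,k}$ and $\mu$ are $j$-close at $y$.*

*(iii) $\|g_k(\mu,y)\mu-g_j(\mu,y)\chi_{j,k}\|=O(\rho_j^5)$.*

**Proof.** Call level $l$ *active* if $\tau_z(\mu,y)\ne0$ for some $z\in Z_l$. In that case $y\in B_z$ and $\alpha_z(\mu)>\frac12$, so $\mu\in V_z$. At an inactive level neither $\chi_{l,k}$ nor $g_l(\mu,y)$ changes.

(i) We use downward induction. Let $l$ be active and $n=n_z$. The sets $I_i$ are disjoint, so $a_n(\chi_{l,k})=a_n(\mu)$. Since $-\frac12\le\sigma_za_n(\mu)\le\rho_l$ and $0\le\tau_z\le\frac14$, the number $b=a_n(\mu)+\sigma_z\tau_z(\mu,y)$ lies in $[-\frac12,\frac12]$. Thus $\chi_{l-1,k}=R_n^b\chi_{l,k}$, and Lemma 3 applies.

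(ii) We prove by downward induction that

$$\delta_{l,y}(\chi_{l,k},\mu)\le\sum_{i>l}2^{i+3}\rho_i .$$

This suffices, since the sum is at most $2^{l+5}\rho_{l+1}$. The case $l=k$ and the step at an inactive level are immediate. If $l$ is active, the induction hypothesis and $\alpha_z(\mu)>\frac12$ give $\alpha_z(\chi_{l,k})>0$. Hence $\chi_{l,k}\in V_z$. So both $\chi_{l,k}$ and $\chi_{l-1,k}=R_n^b\chi_{l,k}$ lie in $O_z$, and (6) completes the step.

(iii) Write $g_l$ for $g_l(\mu,y)$. At an active level $d_n(\chi_{l,k})=d_n(\mu)$, so

$$g_l\chi_{l,k}-g_{l-1}\chi_{l-1,k}=\tau_z(\mu,y)\big(h_z-\sigma_zd_n(\mu)g_{l-1}\big)\chi_{l,k}.$$

By (7) this has norm $O(\rho_{l-1}^5)$. Sum over $j<l\le k$. $\square$

**Proof of Theorem 2.** By (4) and Lemma 4(iii) with $j=0$, for every unit vector $v$,

$$u_k'(\mu,y;v)=\chi_{0,k}(\mu,y)(Jv)+O(\rho).\tag{8}$$

Thus the functions $u_k(\mu,\cdot)$ have a common Lipschitz constant, and $f$ is Lipschitz. Fix $x\in X$ and a unit vector $v$. In Steps 1–3 we show that $f'(x;v)$ exists and equals $f^o(x;v)$.

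*Step 1: an upper bound for $f^o(x;v)$.* Choose $y_k\to x$ and $t_k\searrow0$ along which the difference quotients of $f$ tend to $f^o(x;v)$. Let $\mu_k$ maximize $u(\cdot,y_k+t_kv)$, and take $p_k\ge k$ with $\sup|u-u_{p_k}|\le t_k/k$. Then

$$f(y_k+t_kv)-f(y_k)\le u_{p_k}(\mu_k,y_k+t_kv)-u_{p_k}(\mu_k,y_k)+2t_k/k .$$

Integrating along the segment, we find $x_k\in[y_k,y_k+t_kv]$ such that

$$f^o(x;v)\le\liminf_k u_{p_k}'(\mu_k,x_k;v).$$

Along a fixed free ultrafilter take the weak\* limits

$$\mu=\lim_k\mu_k,\qquad\chi_j=\lim_k\chi_{j,p_k}(\mu_k,x_k),\qquad\xi=\lim_k g_{p_k}(\mu_k,x_k)\mu_k .$$

The last sequence is bounded by Lemma 4(iii). Put $G_j=g_j(\mu,x)$. By continuity, $u(\mu,x)=f(x)$. Since the cells are open and $g_j$ is norm continuous, Lemma 4 yields

$$\chi_j\text{ and }\mu\text{ are }j\text{-close at }x,\qquad\|\xi-G_j\chi_j\|=O(\rho_j^5).\tag{9}$$

The identities of Lemma 4(i) also pass to the limit, with $x$ in place of $y$.

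Each function $(\nu,y)\mapsto\beta_z(\nu,y)N(y-z;v)$ is upper semicontinuous, because $\beta_z\ge0$ and the norm is convex. Their sum over $Z_i$ is locally finite and bounded in absolute value by $3\rho_i$. Hence (4) gives

$$f^o(x;v)\le\Lambda:=\xi(Jv)+\sum_z\beta_z(\mu,x)N(x-z;v),$$

where the sum runs over all centers. On the other hand, (4), (5) and (9) give

$$\lim_{j\to\infty}u_j'(\chi_j,x;v)=\Lambda.\tag{10}$$

*Step 2: the wells become flat in the direction $v$.* Put $\omega_j=\kappa_z(\chi_j)\,|\chi_j(h_zJv)|$ if $x\in B_z$ with $z\in Z_j$, and $\omega_j=0$ if there is no such $z$. We claim that $\omega_j\to0$.

Fix $i$, and let $j>i$ be such that $\omega_j\ne0$. Then $\chi_j\in V_z$. Write $n=n_z$. By (5) and (9), $\|g_{j-1}(\chi_j,x)-G_{j-1}\|=O(\rho_{j-1}^5)$. Therefore (7) gives

$$\omega_j\le|(D_n\chi_j)(G_{j-1}Jv)|+O(\rho_{j-1}^5).$$

By Lemma 4(i), $D_n\chi_j=D_n\chi_{j-1}$. Since $n\in I_j$, it also gives $d_n(\chi_{j-1})=d_n(\chi_i)$. Consequently

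$$(D_n\chi_j)(G_{j-1}Jv)=(G_{j-1}\chi_{j-1})\big(d_n(\chi_i)Jv\big).$$

By (9), $\|G_{j-1}\chi_{j-1}-G_i\chi_i\|=O(\rho_i^5)$. Hence

$$\omega_j\le|(D_n\chi_i)(G_iJv)|+O(\rho_i^5).$$

Here $\chi_i$ and $G_iJv$ do not depend on $j$, while $n\ge j$. Lemma 3(iii) shows that $\limsup_j\omega_j=O(\rho_i^5)$. Letting $i\to\infty$ proves the claim.

*Step 3: a lower bound for the difference quotients.* For small $t>0$ choose $j\ge2$ with $\rho_j^4\le t\le\rho_{j-1}^4$.

Let $z\in Z_i$ with $i<j$. We can write $\varphi_z(\chi_j,y)=H(\|y-z\|,q_z(\chi_j,y))$, where $H$ is a $C^2$ function on $\mathbb R^2$, nondecreasing in its first variable, whose second derivatives are $O(\rho_i^{-2})$. Taylor's formula and the inequality $\|x+tv-z\|-\|x-z\|\ge tN(x-z;v)$ give

$$\varphi_z(\chi_j,x+tv)-\varphi_z(\chi_j,x)\ge t\,\varphi_z'(\chi_j,x;v)-O(4^i\rho_i^{-2})\,t^2 .$$

The segment $[x,x+tv]$ meets at most one cell of each level $i<j$. So these errors add up to $O(\rho_{j-1}^{-3})t^2=O(\rho_{j-1})t$.

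For $z\in Z_j$ and any $s>0$, the product formula defining $\varphi_z$ gives

$$|\varphi_z(\chi_j,x+sv)-\varphi_z(\chi_j,x)|\le3\rho_js+\gamma_z(x)\kappa_z(\chi_j)|\chi_j(h_zJv)|\,s .$$

At most two centers of level $j$ have a cell containing $x$ or $x+sv$. Hence all difference quotients of $(u_j-u_{j-1})(\chi_j,\cdot)$ at $x$ in the direction $v$ are bounded in absolute value by $6\rho_j+\omega_j$, and so is their limit. Altogether,

$$u_j(\chi_j,x+tv)-u_j(\chi_j,x)\ge t\big(u_j'(\chi_j,x;v)-2\omega_j-O(\rho_{j-1})\big).$$

Now $f(x+tv)\ge u_j(\chi_j,x+tv)-O(\rho_{j+1}^2)$. Also, by (5) and (9),

$$u_j(\chi_j,x)\ge u_j(\mu,x)-O(\rho_j^5)\ge f(x)-O(\rho_j^5).$$

Since $t\ge\rho_j^4$, we obtain

$$\frac{f(x+tv)-f(x)}t\ge u_j'(\chi_j,x;v)-2\omega_j-O(\rho_{j-1}).$$

As $t\searrow0$ we have $j\to\infty$. By (10) and Step 2, the right-hand side tends to $\Lambda\ge f^o(x;v)$. Thus $f$ is regular.

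*Step 4: failure of approximate convexity.* Let $z\in Z_j$ and $n=n_z$. Put

$$v=\sigma_ze_n,\qquad y_s=z+s\rho_j^2v\quad(0\le s\le10),\qquad A=u_{j-1}(\mu_z,z),\qquad a=\sigma_za_n(\mu_z).$$

Then $\gamma_z(y_s)=1$. By Lemma 4(i), $a_n(\chi_{0,j-1}(\mu,y))=a_n(\mu)$ for all $\mu$ and $y$. So (8) gives

$$u_{j-1}(\mu,y_s)=u_{j-1}(\mu,z)+\rho_j^2\big(s\sigma_za_n(\mu)+O(\rho)\big)\qquad(\mu\in K).$$

If $\mu\in V_z$, then (7), Lemma 4(iii) and Lemma 3(ii) yield

$$\mu(h_zJv)=\mu\big(d_n(\mu)g_{j-1}(\mu,z)r_n\big)+O(\rho)=\big(D_n\chi_{0,j-1}(\mu,z)\big)(r_n)+O(\rho)=1+O(\rho).$$

For such $\mu$ we therefore have $m_z(\mu,y_s)\ge\theta(s)-O(\rho)$, and also $\sigma_za_n(\mu)=a+O(\rho)$. By choice (a),

$$u_j(\mu,y_s)\le A+\rho_j^2\big(sa-\theta(s)+O(\rho)\big).\tag{11}$$

For $\mu=\mu_z$ equality holds in (11), because $\kappa_z(\mu_z)=1$. For $\mu\notin V_z$ we have $m_z=11$ and $s\sigma_za_n(\mu)-11\le sa-1$, so (11) holds again. Since $u_j-u=O(\rho_{j+1}^2)$, it follows that

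$$f(y_s)=A+\rho_j^2\big(sa-\theta(s)+O(\rho)\big),\qquad0\le s\le10 .$$

In particular,

$$f(y_0)+f(y_{10})-2f(y_5)=\rho_j^2\big(-1+O(\rho)\big).$$

Fix $\rho$ so small that the last error term is less than $\frac12$ in absolute value. Then (3) holds with $y=y_5$, $h=5\rho_j^2v$ and $\varepsilon=\frac1{10}$. Every point of $X$ lies within $15\rho_j$ of $Z_j$, for every $j$, so every nonempty open set contains one of these segments. $\square$

**Corollary 5** *A Banach lattice $X$ is an Asplund space if and only if every regular function on $X$ is generically approximately convex. If $X$ is not Asplund, some regular Lipschitz function on $X$ is nowhere approximately convex.*

**Proof.** The Asplund case is [4, Proposition 5]. If $X$ is not Asplund, then $X^*$ fails the Radon–Nikodým property ([11]). For a Banach lattice this implies that $X$ contains $\ell_1$, by a theorem of Lotz (see [9, Section 5.4]). Apply Theorem 2. $\square$

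**Remark 6** *Let $f$ and $\varepsilon$ be as in Theorem 2. For each $k$, the points $y$ satisfying (3) for some $0<\|h\|<1/k$ form a dense open set. On the intersection of these sets, no $x^*\in X^*$ satisfies $f(y+h)-f(y)\ge\langle x^*,h\rangle-\frac\varepsilon2\|h\|$ for all small $h$. Thus, generically, $f$ has no local $\varepsilon/2$-support in the sense of [8], and in particular no Fréchet subgradient.*

## 3 Directional approximate convexity in $\ell_\infty$

Let $D(f)$ be the set of points $x$ at which (2) holds for some $\varepsilon>0$, some $c_k\to x$, positive $s_k,t_k\to0$, and a *constant* sequence $v_k=w\in X$. Necessarily $w\ne0$. Taking $e=w/\|w\|$ in Definition 1, we see that $f$ is not directionally approximately convex at any point of $D(f)$.

We write $\partial f(V)=\bigcup_{y\in V}\partial f(y)$. The first lemma is the known minimality property of subdifferentials of regular functions (see [1]). We include its short proof.

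**Lemma 7** *Let $f$ be regular, $V\subset X$ open, $u\in X$ and $\alpha\in\mathbb R$. If $p(u)>\alpha$ for some $p\in\partial f(V)$, then there is a nonempty open set $W\subset V$ such that $q(u)>\alpha$ for all $q\in\partial f(W)$.*

**Proof.** Let $p\in\partial f(y)$ with $y\in V$. By regularity $f'(y;u)>\alpha$. Hence the locally Lipschitz function $s\mapsto f(y+su)$ has a derivative greater than $\alpha$ at some $s$ with $y'=y+su\in V$. Then $f^o(y';-u)=f'(y';-u)<-\alpha$. By upper semicontinuity, $f^o(\cdot\,;-u)<-\alpha$ on a neighborhood of $y'$. $\square$

Elements $p$ of $\ell_\infty(\Gamma)^*$ are identified with finitely additive measures on $\Gamma$, and $|p|$ denotes the variation. A bounded subset of this dual need not have slices of small diameter. It does have slices of small diameter off a set of small measure.

**Lemma 8** *Let $C\subset\ell_\infty(\Gamma)^*$ be nonempty and bounded, let $\lambda\in\ell_\infty(\Gamma)^*$ be positive, and let $\eta>0$. There exist $A\subset\Gamma$ with $\lambda(A)<\eta$ and a nonempty slice $C'=\{p\in C:p(u)>\alpha\}$, with $u\in\ell_\infty(\Gamma)$, such that $|p-q|(\Gamma\setminus A)\le\eta$ for all $p,q\in C'$.*

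**Proof.** Let $M=\sup_{p\in C}\|p\|$ and $R>4(M+1)/\eta$. Choose $t\in(0,\frac12]$ and then $\delta\in(0,1]$ so that $\delta/t+Rt\lambda(\Gamma)\le\eta/2$. Put

$$\Phi(p,u)=p(u)-R\lambda(u^2),\qquad m=\sup\{\Phi(p,u):p\in C,\ \|u\|\le1\}\ge0 .$$

Choose $u$ in the unit ball for which the slice $C'=\{p\in C:\Phi(p,u)>m-\delta\}$ is nonempty. Then $R\lambda(u^2)\le M+1$. Hence $A=\{|u|>\frac12\}$ satisfies $\lambda(A)\le4\lambda(u^2)<\eta$.

Let $h$ vanish on $A$, with $\|h\|\le1$. Then $\|u+th\|\le1$, so $\Phi(p,u+th)<\Phi(p,u)+\delta$ for every $p\in C'$. Expanding, we get

$$p(h)-2R\lambda(uh)<\delta/t+Rt\lambda(h^2)\le\eta/2 .$$

Adding the same inequality for $q\in C'$ and $-h$ gives $(p-q)(h)<\eta$. $\square$

We shall pass between spaces through a surjective bounded operator $Q:Y\to X$, scaled so that the image of the closed unit ball of $Y$ contains that of $X$. If $f$ is regular then so is $f\circ Q$, since

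$$(f\circ Q)^o(y;v)\le f^o(Qy;Qv)=(f\circ Q)'(y;v).$$

Moreover $\Delta(f\circ Q)(c,v,s,t)=\Delta f(Qc,Qv,s,t)$, and every sequence converging to $Qy$ lifts to a sequence converging to $y$. Therefore

$$Q^{-1}(E_\varepsilon(f))\subset E_\varepsilon(f\circ Q),\qquad D(f\circ Q)=Q^{-1}(D(f)).\tag{12}$$

**Proposition 9** *Let $X$ be a quotient of $\ell_\infty(\Gamma)$, let $f$ be regular on $X$, and let $\varepsilon>0$. Then the interior of $E_\varepsilon(f)$ is contained in $D(f)$.*

**Proof.** By (12) we may assume that $X=\ell_\infty(\Gamma)$. Let $B(x_0,r)\subset E_\varepsilon(f)$ be a ball on which $f$ is Lipschitz. Put

$$\eta=\varepsilon/20,\qquad U_k=B(x_0,r/k),\qquad M_k=\sup\{\|p\|:p\in\partial f(U_k)\}.$$

Choose $p_k\in\partial f(U_k)$ with $\|p_k\|>M_k-\eta$, and let $\lambda$ be a weak\* cluster point of the sequence $(|p_k|)$.

We construct pairwise disjoint sets $A_m\subset\Gamma$ and nonempty open sets $W_m\subset U_m$ such that $\lambda(A_1\cup\dots\cup A_m)<\eta$ and

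$$|p-q|(\Gamma\setminus A_m)\le5\eta\qquad\text{for all }p,q\in\partial f(W_m).\tag{13}$$

Let $B=A_1\cup\dots\cup A_{m-1}$, which is empty if $m=1$. Since $\lambda(B)<\eta$, there is $k\ge m$ with $|p_k|(B)<\eta$. So some $u$ in the unit ball vanishes on $B$ and satisfies $p_k(u)>M_k-2\eta$. By Lemma 7 there is a nonempty open set $V\subset U_k$ such that $p(u)>M_k-2\eta$ for all $p\in\partial f(V)$. As $\|p\|\le M_k$, all these $p$ satisfy $|p|(B)<2\eta$.

Apply Lemma 8 to $C=\partial f(V)$, with $\eta-\lambda(B)$ in place of $\eta$, to obtain a set $A$ and a slice $C'$. By Lemma 7 there is a nonempty open set $W_m\subset V$ with $\partial f(W_m)\subset C'$. Put $A_m=A\setminus B$. Then $\lambda(B\cup A_m)<\eta$, and (13) follows from $\Gamma\setminus A_m=(\Gamma\setminus A)\cup B$. This completes the construction.

Since $W_m\subset E_\varepsilon(f)$, there are $c_m\in W_m$, $\|v_m\|\le1$ and $s_m,t_m\in(0,1/m)$ with

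$$B(c_m,s_m+t_m)\subset W_m,\qquad\Delta f(c_m,v_m,s_m,t_m)<-\varepsilon .$$

Define $w\in\ell_\infty(\Gamma)$ by $w=v_m$ on $A_m$ and $w=0$ off $\bigcup_mA_m$. Then $\|w\|\le1$. Apply Lebourg's mean value theorem ([2, Theorem 2.3.7]) on the segments $[c_m+s_mv_m,\,c_m+s_mw]$ and $[c_m-t_mv_m,\,c_m-t_mw]$. It gives $p,q\in\partial f(W_m)$ such that

$$\Delta f(c_m,w,s_m,t_m)-\Delta f(c_m,v_m,s_m,t_m)=(p-q)(w-v_m).$$

The vector $w-v_m$ vanishes on $A_m$ and has norm at most $2$. By (13), the right-hand side is at most $10\eta=\varepsilon/2$. Hence $\Delta f(c_m,w,s_m,t_m)<-\varepsilon/2$ for all $m$. Since $c_m\to x_0$, we conclude that $x_0\in D(f)$. $\square$

**Theorem 10** *Let $X$ be a quotient of $\ell_\infty(\Gamma)$. For a regular function $f$ on $X$ the following are equivalent:*

*(i) $f$ is generically approximately convex.*

*(ii) $f$ is directionally approximately convex at the points of a dense set.*

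*In particular, every locally Lipschitz directionally approximately convex function on $X$ is generically approximately convex.*

**Proof.** Clearly (i) implies (ii). If (ii) holds, then $D(f)$ has empty interior. By Proposition 9 the closed sets $E_{1/m}(f)$ are nowhere dense, and Baire's theorem gives (i). The last assertion follows because such a function is regular ([4, Remark 6]). $\square$

**Theorem 11** *If a Banach space $X$ has $\ell_\infty$ as a quotient, there is a regular Lipschitz function on $X$ which is directionally approximately convex at no point.*

**Proof.** The space $\ell_\infty$ contains $\ell_1$, so Theorem 2 provides a regular Lipschitz function $f$ on $\ell_\infty$ with $E_\varepsilon(f)=\ell_\infty$. By Proposition 9, $D(f)=\ell_\infty$. If $Q$ maps $X$ onto $\ell_\infty$, then $f\circ Q$ is regular and $D(f\circ Q)=X$ by (12). $\square$

**Remark 12** *On a separable Banach space, every regular function $g$ is generically directionally approximately convex. Indeed, fix $u$ in a countable dense set and $m\ge1$. By Lemma 7, the open sets $W$ for which $\{p(u):p\in\partial g(W)\}$ has diameter at most $1/m$ have dense union. Near a point of such a set, the mean value theorem gives $|\Delta g(c,v,s,t)|\le1/m+2L\|v-u\|$ for unit vectors $v$ and small $s,t$, where $L$ is a local Lipschitz constant. It remains to intersect over $u$ and $m$.*

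*Restrictions of regular functions to closed subspaces are regular. Hence the function of Theorem 11 is generically directionally approximately convex on every closed separable subspace, and the separable reduction of [4, Proposition 4] has no directional counterpart.*

**Examples**

1. Each of the spaces $\ell_\infty$, $L_\infty[0,1]$ and $\ell_\infty/c_0$ is a quotient of some $\ell_\infty(\Gamma)$ and contains a complemented copy of $\ell_\infty$. So Theorems 10 and 11 both apply. By the integration theorem of [5] and [4, Theorems 2 and 13], every everywhere defined maximal cyclically submonotone operator on these spaces is generically submonotone, although none of them is Asplund.

2. For $T$ compact Hausdorff, $C(T)$ is Asplund exactly when $T$ is scattered. By Corollary 5, this is also the exact condition for all regular functions on $C(T)$ to be generically approximately convex.
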